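# Folk theorems with a unique linear signaling equilibrium for dynamic LQG games with small private information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a finite horizon linear quadratic game with publicly observed actions, and perturb its costs by independent, privately observed Gaussian types. We ask what the linear signaling equilibria of the resulting LQG game predict when private information is small. We show that every regular strict Nash equilibrium in affine strategies, subgame perfect or not, is the expected behavior in the *unique* linear equilibrium of some perturbation of arbitrarily small variance. That equilibrium is perfect Bayesian and Markov in types and common beliefs. Private values suffice exactly when each player's strategy remains optimal after deviations by the others.

Two folk theorems follow. With positive definite costs and two nondegeneracy conditions, almost every action path that ends in a last-stage Nash equilibrium is selected in this way with private values. In nondegenerate repeated quadratic games, almost every strictly enforceable path is selected with interdependent values. In the Cournot duopoly with any horizon $T\ge2$, private values can make the unique linear equilibrium produce the monopoly output, in expectation, in every period but the last. Our perturbations have time-varying covariances, and uniqueness is among equilibria in linear strategies.

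## I. Introduction

Deterministic linear quadratic games with perfect recall typically have a continuum of Nash equilibria in affine strategies [1]. The usual prediction is the feedback Nash equilibrium, and one justification for it is noise. Disturbances in the state make every history possible and eliminate the other equilibria [2]. Private payoff shocks that are independent over time have been used in the same way to justify Markov equilibria [3], following the purification argument of [4].

When private shocks are correlated over time, actions carry information about the future. The game then becomes a linear quadratic Gaussian (LQG) game with asymmetric information. Authors in [5] solved such games when beliefs do not depend on strategies. Vasal and Anastasopoulos [6], using the decomposition of [7], allowed signaling and reduced the search for linear perfect Bayesian equilibria (PBE) to coupled matrix equations. Other information structures are treated in [8]–[10]. Static quadratic games generically have a unique linear equilibrium [11], but the dynamic equations are nonlinear and their solutions are hard to describe. In specific oligopoly models, signaling is known to move actions away from their complete information levels [12]–[14]. We ask how far it can move them.

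Related questions have been studied with other perturbations. A small probability of behavioral types yields a folk theorem when the horizon is long [15], [16]. The closest work to ours is [17]. Its authors showed that every pure Nash equilibrium of a finite game is a limit of strict equilibria of nearby games, and that a weak form of perfection survives when types concern only a player's own payoff. Our distinction between interdependent and private values parallels theirs. Their perturbations give small probability to very different payoffs, and the equilibrium they construct need not be unique. Authors in [18], [19] obtain unique selection, even under rationalizability. There, closeness refers to the belief hierarchies of particular types, which may have small prior probability.

In this paper the horizon is fixed and there is a common prior. Types are independent across players, Gaussian, and small in mean square. Our contributions are:

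(a) For nondegenerate noise, we characterize all linear equilibria. Each one consists of a strict affine equilibrium of the unperturbed game and a compatible Kalman filter.

(b) We prove a converse with uniqueness. Every regular strict affine equilibrium arises from the only linear equilibrium of some arbitrarily small perturbation. Uniqueness persists on an open cone of noise covariances. We also determine when private values suffice.

(c) For any number of players with positive definite costs, under two nondegeneracy conditions, private values select almost every path of actions before the last stage.

(d) For nondegenerate repeated quadratic games, whose costs may be indefinite, interdependent values select almost every strictly enforceable path. Private values select a dense set of these paths when there are two players with invertible interaction matrices.

Thus, in these games, small private information does not place the linear signaling equilibrium near the feedback Nash equilibrium, even when that linear equilibrium is unique.

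Section II gives the model. Section III describes the solution concept and the equilibria of the unperturbed game. Section IV contains the main results. Section V discusses an example and the scope of the results, and Section VI concludes.

### A. Notation

Subscripts denote time and superscripts denote players. We write $a_{s:t}=(a_s,\dots,a_t)$, and $-i$ for the players other than $i$. A prime denotes transposition, $[A;B]$ denotes vertical stacking, and $\|v\|_H^2=v'Hv$. Matrix norms are operator norms. We use the same symbol for a random variable and its realization.

## II. Model

### A. The base game

There are $N\ge2$ players and $T\ge2$ stages. At stage $t$ the players simultaneously choose $u_t^i\in\mathbb R^{m_i}$, having observed $u_{1:t-1}$. The action path is $u=u_{1:T}\in\mathbb R^n$, where $n=T\sum_i m_i$. Player $i$ minimizes

$$J^i(u)=u'M^iu-2(b^i)'u, \tag{1}$$

with $M^i$ symmetric.

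Every deterministic linear quadratic game with a known initial state has this form, up to a constant, once the state is eliminated. If its instantaneous cost matrices are positive definite, then $M^i\succ0$. A *repeated game* is the case $J^i(u)=\sum_t c^i(u_t)$ with $c^i$ quadratic.

Let $\mathcal P_t\subset\mathbb R^n$ be the space of paths that vanish before time $t$, with $\mathcal P_{T+1}=\{0\}$. Let $E_t^i$ be the $n\times m_i$ coordinate matrix with $(E_t^i)'u=u_t^i$.

### B. The perturbed game

Before acting at stage $t$, player $i$ privately observes her type $x_t^i\in\mathbb R^d$, where

$$x_t^i=x_{t-1}^i+w_t^i,\qquad x_0^i=0,\qquad w_t^i\sim \mathcal N(0,Q_t^i). \tag{2}$$

All the $w_t^i$ are independent. Players have perfect recall, and player $i$ minimizes the expectation of

$$J^i(u)-2\sum_j (S^{ij}x_T^j)'u. \tag{3}$$

A type is therefore a forecast of shocks to the linear cost coefficients. Types are martingales, so the part of (3) that multiplies $u_t$ can be charged at stage $t$ with $x_t^j$ in place of $x_T^j$. This is the model of [6], with $N$ players and time-varying coefficients. The state of the base game is a noiseless, commonly known component of the types.

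We use two fixed specifications.

- *Private values:* $d=n$, $S^{ii}=I$, and $S^{ij}=0$ for $j\ne i$.
- *Interdependent values:* $d=Nn$, and $S^{ij}x^j$ is the $i$th block of length $n$ in $x^j$.

A *perturbation* is a family $Q=(Q_t^i)$. It is *nondegenerate* if every $Q_t^i\succ0$.

## III. Preliminaries

### A. Solution concept

A strategy is *linear* if $u_t^i$ is an affine function of $x_{1:t}^i$, of $u_{1:t-1}$, and possibly of finitely many independent private Gaussian randomizing variables. A *linear equilibrium* is a Bayesian Nash equilibrium in linear strategies. Deviations may be nonlinear and randomized, provided that actions are square integrable. We identify equilibria that induce the same joint law of types and actions.

A PBE adds beliefs that obey Bayes' rule, and requires optimality after every private history. Following [6], [7], a PBE is *structured* if actions depend only on the player's current type and on the common beliefs about current types, which include the known state.

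Our uniqueness statements cover all linear equilibria, whether or not they are perfect or structured.

### B. Affine equilibria of the base game

An affine strategy profile of the base game is a map $s(u)=a+Fu$ whose block $s_t$ depends only on $u_{1:t-1}$. Put $\Phi=(I-F)^{-1}$ and $\bar u=\Phi a$. In terms of the *residuals* $\xi=u-s(u)$, every path can be written as

$$u=\bar u+\Phi\xi. \tag{4}$$

The block column $\Phi_t^i=\Phi E_t^i$ is the response of the path to a deviation by $i$ at time $t$. The matrix $\Phi$ is *causal*, meaning that the columns of $\Phi_t^i-E_t^i$ lie in $\mathcal P_{t+1}$. Affine profiles correspond one to one with pairs $(\bar u,\Phi)$ in which $\Phi$ is causal.

We write $\Phi^i$, $\Phi^i_{\ge t}$, $\Phi^i_{>t}$ and $\Phi^i_{<t}$ for the columns of player $i$ at all times or at the indicated times. Without a superscript, the columns of all players are included.

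By deviating alone, player $i$ can reach exactly the paths $\bar u+\Phi^iv$. The profile is a *strict equilibrium* if every such change raises her cost. Equivalently, for all $i$,

$$(\Phi^i)'(M^i\bar u-b^i)=0,\qquad (\Phi^i)'M^i\Phi^i\succ0. \tag{5}$$

We call the equilibrium *credible* if also

$$(\Phi^j_{>t})'M^j\Phi_t^i=0\qquad\text{for all }t\text{ and all }j\ne i. \tag{6}$$

This says that a player's strategy remains optimal after histories in which only the others have deviated. It is the analogue of weak sequential rationality [20]. Subgame perfection would require (6) for $j=i$ as well.

Given (5), define

$$
\begin{gathered}
P_t^i=\Phi^i_{>t}\big[(\Phi^i_{>t})'M^i\Phi^i_{>t}\big]^{-1}(\Phi^i_{>t})',\\
D_t^i=(I-P_t^iM^i)\Phi_t^i,\qquad H_t^i=(D_t^i)'M^iD_t^i,
\end{gathered}\tag{7}
$$

with $P_T^i=0$. This is block Gram–Schmidt orthogonalization, performed backward in time. The blocks $D_s^i$, $s\ge t$, are mutually $M^i$-orthogonal and have the same span as $\Phi^i_{\ge t}$. Also $H_t^i=(D_t^i)'M^i\Phi_t^i\succ0$.

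Next define

$$\Gamma_tz=\big((\Phi^j_{\ge t})'M^jz\big)_{j=1}^N,\qquad K_t^i=E_t^i-\Gamma_{t+1}^{-1}\Gamma_{t+1}E_t^i,\qquad K_T^i=E_T^i. \tag{8}$$

Here $\Gamma_t^{-1}$ is the inverse of the restriction of $\Gamma_t$ to $\mathcal P_t$. The matrix $K_t^i$ is the response to a deviation under which everyone's later first-order conditions continue to hold.

A strict equilibrium is *regular* if the following hold.

- **(R1)** For each $t$, the restriction of $\Gamma_t$ to $\mathcal P_t$ is invertible.
- **(R2)** For all $i$, $t$ and $\tau\in[0,1]$, the form $M^i$ is positive definite on the column span of $(1-\tau)K_t^i+\tau D_t^i$.

Condition (R2) is automatic when every $M^i\succ0$. In the usual repeated games, both conditions are automatic.

**Lemma 1.** Consider a repeated game in which each $c^i$ is strictly convex in player $i$'s action and the stage game has a unique Nash equilibrium. Then (R1) holds for every causal $\Phi$, and every strict equilibrium is regular.

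*Proof.* Suppose $0\ne z\in\mathcal P_t$ and $\Gamma_tz=0$. Let $s$ be the last time at which $z_s\ne0$. Each $M^j$ is block diagonal in time, so
$$0=(\Phi_s^j)'M^jz=(E_s^j)'M^jz\qquad\text{for all }j.$$
Thus $z_s$ solves the homogeneous first-order conditions of the stage game, which contradicts uniqueness. This proves (R1).

Block diagonality also gives $K_t^i=E_t^i$ and $(E_t^i)'M^i(D_t^i-E_t^i)=0$. The Gram matrix in (R2) is therefore $(1-\tau^2)(E_t^i)'M^iE_t^i+\tau^2H_t^i\succ0$. ∎

## IV. Equilibrium selection in the dynamic LQG game

We first characterize the linear equilibria of a given perturbation. We then construct perturbations with a single prescribed equilibrium, and finally derive the folk theorems.

### A. Linear equilibria

For a strict equilibrium $(\bar u,\Phi)$ of the base game and a perturbation $Q$, define

$$L_t^i=(H_t^i)^{-1}(D_t^i)'S^{ii},\qquad G_t^i=\Sigma_t^i(L_t^i)'\big(L_t^i\Sigma_t^i(L_t^i)'\big)^{-1}, \tag{9}$$

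$$\Sigma_1^i=Q_1^i,\qquad \Sigma_{t+1}^i=(I-G_t^iL_t^i)\Sigma_t^i+Q_{t+1}^i. \tag{10}$$

This is the strategy-dependent Kalman filter of [6]. The gain $G_t^i$ does not change when $\Sigma_t^i$ is multiplied by a positive scalar.

The *consistency condition* for player $i$ at time $t$ is

$$(\Phi^j_{>t})'\big(M^j\Phi_t^i-S^{ji}G_t^i\big)=0,\qquad j=1,\dots,N. \tag{11}$$

It requires the reactions to a residual of player $i$ to be optimal, given what that residual reveals about her type.

The associated strategies and estimates are

$$u_t^i=s_t^i(u_{1:t-1})+L_t^i(x_t^i-\hat x_t^i),\qquad \hat x_t^i=\sum_{r<t}G_r^i\xi_r^i, \tag{12}$$

where $\xi=u-s(u)$. The common belief is that the types are independent, with laws $\mathcal N(\hat x_t^i,\Sigma_t^i)$.

**Lemma 2.**

(a) Suppose that (5) holds, the inverses in (9) exist, and (11) holds for all $i,t$. Then (12) is a PBE, with $\mathbb E[u_t\mid u_{1:t-1}]=s_t(u_{1:t-1})$ and $\mathbb Eu=\bar u$. Under (R1) it is structured.

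(b) If $Q$ is nondegenerate, every linear equilibrium arises as in (a), from exactly one pair $(\bar u,\Phi)$.

*Proof.* See Appendix I. ∎

### B. Unique selection

The next lemma is the main step. It provides a covariance for which one stage of the equilibrium equations has a prescribed solution and no other.

Fix $i$ and $t<T$. Regard (11), with (7) and (9) substituted, as an equation for $\Phi_t^i$ with data $(\Sigma_t^i,\Phi_{>t})$. Call a solution *admissible* if the columns of $\Phi_t^i-E_t^i$ lie in $\mathcal P_{t+1}$ and $H_t^i\succ0$.

**Lemma 3.** Let $(\bar u^*,\Phi^*)$ be a regular strict equilibrium. In the case of private values, assume that it is credible. Then there is a matrix $\Sigma_t^{*i}\succ0$ such that (11) has exactly one admissible solution for all data in a neighborhood of $(\Sigma_t^{*i},\Phi^*_{>t})$. The solution is smooth in the data and equals $\Phi_t^{*i}$ at that point.

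*Proof.* See Appendix II. ∎

The construction makes a player's stake in her opponents' reaction uncertain. A stronger reaction then changes what her action reveals. This effect is familiar from static signaling [21]. We choose the correlations so that it acts as strong negative feedback around the prescribed reaction.

**Theorem 1.** Let $s^*=(\bar u^*,\Phi^*)$ be a regular strict equilibrium of the base game.

(a) With interdependent values, there is a nondegenerate $Q$ such that, for every $\sigma>0$, the perturbation $\sigma^2Q$ has exactly one linear equilibrium. It is a structured PBE and satisfies
$$\mathbb E[u_t\mid u_{1:t-1}]=s_t^*(u_{1:t-1}),\qquad \mathbb Eu=\bar u^*,\qquad \mathbb E\|u-\bar u^*\|^2=C\sigma^2,$$
where $C$ does not depend on $\sigma$.

(b) The same holds with private values if and only if $s^*$ is credible.

(c) The perturbation $Q$ constructed in (a) or (b) lies in an open cone of perturbations that each have exactly one linear equilibrium. On this cone, $(\bar u,\Phi)$ varies continuously.

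*Proof.* With private values, (11) for $j\ne i$ is (6). Hence credibility is necessary in (b), by Lemma 2(b). We prove the other claims together.

*Backward recursion.* Take $\Sigma_t^{*i}$ from Lemma 3 for $t<T$, and put $\Sigma_T^{*i}=I$. Measure families $\Sigma=(\Sigma_t^i)$ by the largest norm of their members.

For $\Sigma$ near $\Sigma^*$, start from $\Phi_T^i=E_T^i$ and apply Lemma 3 backward in time. This defines a smooth map $\Phi(\Sigma)$ with $\Phi(\Sigma^*)=\Phi^*$. Choose a closed ball $\mathcal B$ of radius $\rho$ around $\Sigma^*$ so small that, on $\mathcal B$,

- all data remain in the neighborhoods of Lemma 3, and every $\Sigma_t^i\succ0$;
- $\Phi(\Sigma)$ satisfies (R1) and the inequalities in (5).

Fix $\Sigma\in\mathcal B$ and use it in (9). By backward induction, $\Phi(\Sigma)$ is the only causal matrix satisfying (11) and the inequalities in (5). By (R1), the equations in (5) then determine $\bar u$ uniquely.

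*Forward recursion.* Choose $\eta>0$ with $\eta(\|\Sigma^*\|+\rho)<\rho/2$. Consider the nondegenerate perturbations
$$Q_t^i=\sigma^2\eta^{T-t}\bar Q_t^i,\qquad \sigma>0,\qquad \|\bar Q-\Sigma^*\|<\rho/2.$$
They form an open cone. Write $\Sigma_t^i=\sigma^2\eta^{T-t}\bar\Sigma_t^i$. The gains can be computed from $\bar\Sigma$, and (10) becomes

$$\bar\Sigma_1^i=\bar Q_1^i,\qquad \bar\Sigma_{t+1}^i=\bar Q_{t+1}^i+\eta(I-G_t^iL_t^i)\bar\Sigma_t^i. \tag{13}$$

Every linear equilibrium satisfies (13), by Lemma 2(b). Whatever its gains are,
$$0\preceq(I-G_t^iL_t^i)\bar\Sigma_t^i\preceq\bar\Sigma_t^i.$$
Forward induction therefore gives $\bar\Sigma\in\mathcal B$, and so $\Phi=\Phi(\bar\Sigma)$.

*Fixed point.* Define $\psi$ on $\mathcal B$ by $\psi_1^i=0$ and $\psi_{t+1}^i(\Sigma)=(I-G_t^iL_t^i)\Sigma_t^i$, with $L$ and $G$ computed from $\Sigma$ and $\Phi(\Sigma)$. By Lemma 2 and the preceding steps, linear equilibria correspond one to one with fixed points in $\mathcal B$ of
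$$\Sigma\longmapsto\bar Q+\eta\,\psi(\Sigma).$$

This map sends $\mathcal B$ into itself. The function $\psi$ is Lipschitz on $\mathcal B$ and does not depend on $\eta$. After decreasing $\eta$, the map is thus a contraction. Its unique fixed point is continuous in $\bar Q$ and independent of $\sigma$. This proves (c).

Finally take $\bar Q=\Sigma^*-\eta\psi(\Sigma^*)$, which lies at distance less than $\rho/2$ from $\Sigma^*$. The fixed point is then $\Sigma^*$, so the equilibrium pair is $(\bar u^*,\Phi^*)$. The residual covariances are proportional to $\sigma^2$. Equation (4) and Lemma 2(a) give the remaining claims. ∎

### C. Folk theorems

We say that a path $\bar u$ is *selected* if there is a nondegenerate $Q$ such that, for every $\sigma>0$, the perturbation $\sigma^2Q$ has exactly one linear equilibrium, and its mean path is $\bar u$. Play then converges to $\bar u$ in mean square as $\sigma\to0$.

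There is no signaling motive at the last stage. By Lemma 2(b) and (5), every selected path lies in
$$\mathcal L=\{u:\ (E_T^i)'(M^iu-b^i)=0\text{ for all }i\}.$$
With positive definite costs, this is essentially the only restriction. We need two assumptions.

- **(A1)** The backward recursion $\Phi_t^i=K_t^i$ satisfies (R1) at every step.

This is the usual nonsingularity condition for the feedback Nash equilibrium. Denote that equilibrium by $(u^0,\Phi^0)$, and its maps (8) by $\Gamma_t^0$.

- **(A2)** For every $i$ and $t<T$, there is $z_t^i\in\mathcal P_{t+1}$ such that the blocks $j\ne i$ of $\Gamma_{t+1}^0z_t^i$ vanish and $(z_t^i)'(M^iu^0-b^i)\ne0$.

The vectors with these vanishing blocks are the changes in the feedback continuation path caused by a commonly believed change in $b^i$. So (A2) says that each player would gain, to first order, from some misrepresentation of her future costs. For example, both assumptions hold in the two-player repeated game with $c^i(a)=(a^i-a^{-i}/2)^2+(a^{-i}-1)^2$.

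**Theorem 2.** Suppose that every $M^i\succ0$ and that (A1) and (A2) hold. Then every path in $\mathcal L$ outside a proper algebraic subset is selected with private values. In particular, almost every choice of $u_{1:T-1}$ occurs, and the closure of the set of selected paths is $\mathcal L$.

*Proof.* Fix the vectors $q_t^i=\Gamma^0_{t+1}z_t^i$. Given $\bar u\in\mathcal L$, put $g^i=M^i\bar u-b^i$.

We construct $\Phi$ backward from $\Phi_T^i=E_T^i$. Once $\Phi_{>t}$ is known, compute $\Gamma_{t+1}$ and $K_t^i$ from (8), and set
$$z=\Gamma_{t+1}^{-1}q_t^i,\qquad \Phi_t^i=K_t^i-\frac{z\,(g^i)'K_t^i}{(g^i)'z}.$$
Then $(\Phi_t^i)'g^i=0$. This also holds at $t=T$, because $\bar u\in\mathcal L$. The blocks $j\ne i$ of $\Gamma_{t+1}\Phi_t^i$ vanish, which is (6). The inequalities in (5) and condition (R2) follow from $M^i\succ0$.

Theorem 1(b) therefore applies whenever all the denominators $(g^i)'z$ and all the determinants in (R1) are nonzero. Inductively, these quantities are rational functions of $\bar u\in\mathcal L$. At $\bar u=u^0$ the recursion returns $\Phi^0$, and they are nonzero there by (A1) and (A2). Hence they are defined and nonzero outside a proper algebraic subset of $\mathcal L$.

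By (R1) at time $T$, the set $\mathcal L$ is the graph of an affine function of $u_{1:T-1}$. This gives the last claim. ∎

We now turn to repeated games with possibly indefinite costs. Assume the hypotheses of Lemma 1, and let $a^0$ be the stage Nash equilibrium. Define the best-response cost and the minmax cost by
$$\beta^i(a^{-i})=\min_{a^i}c^i(a^i,a^{-i}),\qquad \bar c^i=\sup_{a^{-i}}\beta^i(a^{-i})\in(-\infty,\infty].$$
A path is *strictly enforceable* if $u_T=a^0$ and

$$\sum_{s\ge t}c^i(u_s)<\beta^i(u_t^{-i})+(T-t)\bar c^i\qquad\text{for all }i\text{ and }t<T. \tag{14}$$

With weak inequalities, these are the familiar constraints on pure Nash equilibrium paths of a finitely repeated game [22].

**Theorem 3.** Consider a repeated game as in Lemma 1, and suppose that $\nabla\beta^i(a^{0,-i})\ne0$ for all $i$.

(a) With interdependent values, every strictly enforceable path $\bar u$ such that $\nabla\beta^i(\bar u_t^{-i})\ne0$ for all $i,t$ is selected. The gradient condition excludes only finitely many proper affine subspaces of $\mathcal L$.

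(b) Suppose also that $N=2$, that $m_1=m_2$, and that both matrices $\partial^2c^i/\partial a^i\partial a^{-i}$ are invertible. Then a dense subset of the strictly enforceable paths is selected with private values.

(c) Conversely, the mean path of any linear equilibrium of a nondegenerate perturbation ends in $a^0$ and satisfies (14) with weak inequalities.

*Proof.* (a) By Lemma 1 and Theorem 1, it suffices to construct $\Phi^i$ satisfying (5), separately for each $i$. Fix $i$.

For some invertible $A$ and affine $\ell$, we have $c^i(a)=\|A(a^i-\ell(a^{-i}))\|^2+\beta^i(a^{-i})$. Change player $i$'s action at time $s$ by $v_s$ and the others' actions by $r_s$. Her stage cost changes by

$$\|p_s\|^2+2\gamma_s'p_s+r_s'\Delta r_s+2\kappa_s'r_s. \tag{15}$$

Here $\gamma_s=A(\bar u_s^i-\ell(\bar u_s^{-i}))$, and $p_s$ is the change in this vector. Also $2\Delta$ is the Hessian of $\beta^i$, and $2\kappa_s=\nabla\beta^i(\bar u_s^{-i})\ne0$.

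We have $\gamma_T=0$, and (14) reads
$$\sum_{s\ge t}\|\gamma_s\|^2<\sum_{s>t}\big(\bar c^i-\beta^i(\bar u_s^{-i})\big).$$
Each summand on the right equals $\sup_y(y'\Delta y+2\kappa_s'y)$, which is positive. We can therefore choose vectors $y_s$ with $\kappa_s'y_s\ne0$, and a number $\theta\in(0,1)$, such that
$$k_s:=y_s'\Delta y_s+2\kappa_s'y_s>0,\qquad \sum_{s\ge t}\|\gamma_s\|^2\le\theta\sum_{s>t}k_s\quad(t<T).$$
Put $\pi_s=y_s/(\kappa_s'y_s)$. Then $\kappa_s'\pi_s=1$. The inequality $(k_s-\kappa_s'y_s)^2\ge0$ gives $\pi_s'\Delta\pi_s\ge-1/k_s$.

For $t=T-1,\dots,1$ in turn, distribute the amount $\|\gamma_t\|^2$ among the times $s>t$, where time $s$ has capacity $\theta k_s$. The tail inequalities ensure that enough capacity remains. We obtain weights $\omega_{ts}\ge0$ with
$$\sum_{s>t}\omega_{ts}=1,\qquad \sum_{t<s}\omega_{ts}\|\gamma_t\|^2\le\theta k_s.$$
(This is a finite version of triangular interpolation in nest algebras [23].)

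Let the other players react by
$$r_s=-\pi_s\sum_{t<s}\omega_{ts}\gamma_t'p_t.$$
This defines $r_s$ recursively as a linear function of $v_{1:s-1}$. Set $\Phi^iv=(v,r)$.

When (15) is summed over time, the linear terms cancel. By the Cauchy–Schwarz inequality,
$$r_s'\Delta r_s\ge-\frac1{k_s}\Big(\sum_{t<s}\omega_{ts}\|\gamma_t\|^2\Big)\Big(\sum_{t<s}\omega_{ts}\|p_t\|^2\Big)\ge-\theta\sum_{t<s}\omega_{ts}\|p_t\|^2.$$
The total change in cost is thus at least $(1-\theta)\sum_t\|p_t\|^2$. If $p=0$, then $r=0$ and hence $v=0$. This proves (5).

The last sentence of (a) holds because $\nabla\beta^i$ is affine and is nonzero at $a^{0,-i}$.

(b) Start from a path covered by (a). The construction gives $\Phi^iv=(v,R^iv)$, with $R^i$ strictly block lower triangular. For $j\ne i$, put $W^i=(\Phi^j)'M^j\Phi^i$.

The determinants of the trailing principal submatrices $W^i_{>t,>t}$ are polynomials in $(R^1,R^2)$. They are nonzero at $R^1=R^2=0$, by the invertibility assumption. An arbitrarily small change in $(R^1,R^2)$ therefore makes them all nonzero. The inequalities in (5) persist. By Lemma 1, the solution $\bar u$ of the equations in (5) changes continuously.

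Now define a unit block lower triangular matrix $\Psi^i$ by
$$\Psi^i_{>t,t}=-(W^i_{>t,>t})^{-1}W^i_{>t,t}.$$
Then $W^i\Psi^i$ is block upper triangular, and so is $(\Psi^j)'W^i\Psi^i$. Replacing each $\Phi^i$ by $\Phi^i\Psi^i$ preserves causality and (5), and it gives (6). Lemma 1 and Theorem 1(b) now apply.

(c) By Lemma 2(b), the mean path is the path of a strict equilibrium of the base game. It therefore ends in $a^0$. By playing stage best responses from time $t$ onward, player $i$ can limit her remaining cost to $\beta^i(\bar u_t^{-i})+(T-t)\bar c^i$. ∎

## V. Discussion

### A. The Cournot duopoly

Let $c^i(a)=-a^i(1-a^1-a^2)$, with real outputs. Each firm produces $1/3$ in the stage equilibrium and $1/4$ when the monopoly output is shared. The unique subgame perfect equilibrium of the base game produces $1/3$ throughout.

*1) Any horizon.* Take $\bar u_t^i=1/4$ for $t<T$ and $\bar u_T^i=1/3$. Let the rival react to deviations $v$ by
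$$(Rv)_1=0,\qquad (Rv)_{t+1}=v_t\quad(t\le T-2),\qquad (Rv)_T=\tfrac34v_{T-1}.$$
The derivative of a firm's current cost in her own output is $-1/4$ at each $t<T$. The reaction adds $1/4$, so the equations in (5) hold. The inequality in (5) is $I+(R+R')/2\succ0$, which also holds.

The matrix $W^i$ in the proof of Theorem 3(b) equals $R+(I+R'R)/2$. It is lower triangular with positive diagonal, so $R$ needs no adjustment. Hence, for every $T\ge2$, private values select exactly the monopoly output in all periods but the last.

*2) Two periods.* Here the perturbation can be written down. Give each firm independent standard normal variables $\zeta_0,\dots,\zeta_3$. Let the components of her first-stage type along $(u_1^i,u_1^{-i},u_2^i,u_2^{-i})$ be
$$\sigma\big(\zeta_0,\ \zeta_3,\ \chi,\ \zeta_1+\chi/2\big),\qquad \chi=\zeta_2-k\zeta_0,$$
where $k\in\mathbb R$. Take any $Q_2^i\succ0$.

If the rival's reaction coefficient is $z$, then $D_1^i=(1,0,-z/2,z)'$ and $H_1^i=1-z^2/4$. Conditions (5) and (11) reduce to
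$$|z|<2,\qquad \frac{z(1+z^2)}{1-z^2/4}=\frac{2k}{3},\qquad \mathbb Eu_1^i=\frac13-\frac z9.$$
The fraction on the left increases from $-\infty$ to $\infty$ on $(-2,2)$. So there is exactly one linear equilibrium for each $k$ and each $\sigma>0$.

The value $k=45/22$ gives $z=3/4$ and the monopoly output. In that case high output today signals high cost tomorrow, which invites the rival to expand. As $k$ varies, the expected first output covers $(1/9,5/9)$. This is exactly the symmetric range allowed by (14).

### B. Shocks to a player's own marginal cost

Theorem 1 also perturbs the cost to a player of the others' actions. If uniqueness is not required, shocks to her own marginal costs suffice, and regularity can be dropped.

To see this, let $(\bar u,\Phi)$ be a credible strict equilibrium and take private values. Let $G_t^i$ be supported on the coordinates $u_s^i$, $s\ge t$, and solve
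$$(\Phi^i_{\ge t})'G_t^i=(\Phi^i_{\ge t})'M^i\Phi_t^i.$$
This system is unit triangular, so it has a unique solution, which satisfies $L_t^iG_t^i=I$. Put $Q_t^i=\sigma^2G_t^i(G_t^i)'$. Then (9) and (10) give $\Sigma_t^i=Q_t^i$ and return these same gains. Condition (11) holds, so Lemma 2(a) gives a PBE with the prescribed expected behavior.

### C. Scope

Serial correlation is what separates our results from the classical selection by noise. Suppose that each $w_t^i$ affects only the coefficients of $u_t$. Then $S^{ji}G_t^i$ has no component after time $t$, and (11) becomes $\Gamma_{t+1}\Phi_t^i=0$. This is the feedback Nash recursion.

The perturbations in Theorem 1 depend on the target. Their type dimension grows with $T$, and their covariances grow geometrically over time, although all of them vanish with $\sigma$. We make no claim about time-invariant noise or the steady states considered in [6]. We also do not exclude additional equilibria in nonlinear strategies.

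## VI. Conclusion

We studied the predictions of linear signaling equilibria under small Gaussian private information. With nondegenerate noise, expected behavior is always a strict affine equilibrium of the complete information game, and it is credible when values are private. Every regular equilibrium of this kind arises from the unique linear equilibrium of some arbitrarily small perturbation. Under the stated nondegeneracy conditions, this yields folk theorems at every horizon $T\ge2$. In these games, a prediction based on linear equilibrium requires knowledge of how the shocks are correlated, however small they are.

## Appendix I

*Proof of Lemma 2(a).* Under (12), the residual $\xi_t^j=L_t^j(x_t^j-\hat x_t^j)$ depends only on player $j$'s type and her earlier residuals. Equations (9), (10) and (12) form the Kalman filter for these observations. The residuals are independent, centered, nondegenerate Gaussian vectors. Thus $u$ has a positive density, the stated beliefs obey Bayes' rule, and the formulas for the means follow.

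Fix player $i$, a time $t$, any private history, and any continuation strategy for her. Let $\xi_s^i$ be her resulting residuals, and put $z=\Phi^i_{\ge t}\xi^i_{t:T}$. The vector $u-z$ does not depend on her continuation strategy. Up to a term that she cannot affect, her cost is
$$z'M^iz+2z'\Big[M^i\bar u-b^i+M^i\Phi^i_{<t}\xi^i_{1:t-1}-S^{ii}x_T^i+\sum_{j\ne i}\big(M^i\Phi^j\xi^j-S^{ij}x_T^j\big)\Big].$$

The term $M^i\bar u-b^i$ contributes nothing, by (5). Given her information and action at time $s\ge t$, the $j$th summand has conditional mean
$$\sum_{r<s}(M^i\Phi_r^j-S^{ij}G_r^j)\xi_r^j.$$
By (11), $(\Phi_s^i)'$ annihilates this vector, so these summands contribute nothing in expectation. Condition (11) also gives $z'M^i\Phi^i_{<t}\xi^i_{1:t-1}=z'S^{ii}\hat x_t^i$.

Drop the index $i$ and write $S=S^{ii}$. Her objective is now
$$\mathbb E\big[z'Mz-2z'S(x_T-\hat x_t)\big].$$
Expand $z=\sum_{s\ge t}D_s\alpha_s$. By (7) and (11),
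$$\alpha_s=H_s^{-1}D_s'Mz=\xi_s+L_s(\hat x_s-\hat x_t),$$
which she knows at time $s$. Using the martingale property of $x$ and completing the square, the objective becomes
$$\sum_{s\ge t}\mathbb E\|\xi_s-L_s(x_s-\hat x_s)\|_{H_s}^2-\sum_{s\ge t}\mathbb E\|L_s(x_s-\hat x_t)\|_{H_s}^2.$$
She cannot affect the second sum, and (12) makes the first sum zero. This proves sequential rationality.

For the last claim, put $p=\bar u+\Phi_{<t}\xi_{1:t-1}$. This path agrees with $u$ before time $t$, and $p_t=s_t(u_{1:t-1})$. By (5) and (11),
$$(\Phi^j_{\ge t})'\Big(M^jp-b^j-\sum_iS^{ji}\hat x_t^i\Big)=0\qquad\text{for all }j.$$
Derivatives of $J^j$ in the actions from time $t$ onward depend on the past only through the current state. Under (R1), these equations therefore determine $p_{t:T}$ from that state and $\hat x_t$. Hence (12) is structured. ∎

*Proof of Lemma 2(b).* Let $\mathcal A_t^i$ be generated by player $i$'s types and randomizing variables up to time $t$. In a linear equilibrium, $u_t^i$ is an affine function of $u_{1:t-1}$ plus a centered linear function $y_t^i$ of these variables. The processes $y^i$ are independent and unaffected by play.

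Put $\xi_t^i=y_t^i-\mathbb E[y_t^i\mid y_{1:t-1}^i]$. We can write $y^i=\Psi^i\xi^i$ with $\Psi^i$ unit block lower triangular, even if some innovations are degenerate. Solving for the actions gives $u=\bar u+\Phi\xi$ with $\Phi$ causal. The public history $u_{1:t-1}$ carries the same information as $\xi_{1:t-1}$.

Whatever she plays, player $i$ can recover $y^{-i}_{1:t-1}$ from the public history. She can therefore replace $y^i$ by $y^i+\Psi^iv$, where $v_t$ is any square integrable variable measurable with respect to
$$\mathcal G_t^i=\mathcal A_t^i\vee\sigma(\xi^{-i}_{1:t-1}).$$
This changes the path by $\Phi^iv$. Optimality gives $(\Phi^i)'M^i\Phi^i\succeq0$ and, by the tower property,

$$\mathbb E\Big[(\Phi^i_{\ge t})'\Big(M^iu-b^i-\sum_jS^{ij}x_T^j\Big)\,\Big|\,\mathcal G_t^i\Big]=0. \tag{16}$$

Taking expectations gives the equations in (5).

Next, subtract from (16) its conditional expectation given $\xi_{1:t-1}$. The terms of the other players cancel by independence. With $\tilde x_t^i=x_t^i-\mathbb E[x_t^i\mid\xi^i_{1:t-1}]$, we obtain

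$$(\Phi^i_{\ge t})'M^i\Phi^i_{\ge t}\;\mathbb E[\xi^i_{t:T}\mid\mathcal A_t^i]=(\Phi^i_{\ge t})'S^{ii}\tilde x_t^i. \tag{17}$$

We have $\operatorname{Cov}(\tilde x_t^i)\succeq Q_t^i\succ0$, and $S^{ii}$ is onto. The right side of (17) thus has nonsingular covariance. The matrix on the left must then be invertible, which gives the strict inequalities in (5).

The columns of $D_t^i$ lie in the span of $\Phi^i_{\ge t}$. Hence (17) implies $H_t^i\xi_t^i=(D_t^i)'S^{ii}\tilde x_t^i$, that is, $\xi_t^i=L_t^i\tilde x_t^i$. The matrix $L_t^i$ has full row rank. Gaussian conditioning now yields (9), (10) and (12), with $\Sigma_t^i=\operatorname{Cov}(\tilde x_t^i)$.

Let $\Omega=\operatorname{Cov}(\xi_t^i)\succ0$. Then $\operatorname{Cov}(u,\xi_t^i)=\Phi_t^i\Omega$ and $\operatorname{Cov}(x_T^i,\xi_t^i)=G_t^i\Omega$. Apply (16) to player $j$ at time $t+1$, and take the covariance with $\xi_t^i$, which is $\mathcal G_{t+1}^j$-measurable. The result is (11).

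Finally, $u$ is a nondegenerate Gaussian vector, so its conditional means determine the pair $(\bar u,\Phi)$. ∎

## Appendix II

*Proof of Lemma 3.* Fix $i$ and $t<T$. We drop these indices from $M,P,D,H,K,G,\Sigma$, and put $m=m_i$ and $r=(T-t)\sum_{j\ne i}m_j$. The data $\Phi_{>t}$ are taken close enough to $\Phi^*_{>t}$ that $(\Phi^i_{>t})'M\Phi^i_{>t}\succ0$ and $\Gamma_{t+1}^{-1}$ exists.

*Step 1: Reduction to one matrix equation.* Let $\Lambda$ consist of the blocks $j\ne i$ of $\Gamma_{t+1}$. Define $Y:\mathbb R^r\to\mathcal P_{t+1}$ by
$$\Lambda Y=I,\qquad (\Phi^i_{>t})'MY=0.$$
The matrix $D$ of any candidate has the form $D(Z)=K+YZ$, where $Z=\Lambda D\in\mathbb R^{r\times m}$. Put
$$A=[K,\ Y]'S^{ii},\qquad B=\Lambda PS^{ii}-\big((\Phi^j_{>t})'S^{ji}\big)_{j\ne i}.$$
All these matrices depend smoothly on $\Phi_{>t}$.

For any matrix $G$, condition (11) is equivalent to

$$\Phi_t^i=D(Z)+PS^{ii}G,\qquad Z+BG=0. \tag{18}$$

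The first equation is the case $j=i$, and the second then covers $j\ne i$.

Write $H(Z)=D(Z)'MD(Z)$ and $V(Z)=[I;Z]'A\Sigma A'[I;Z]$. The gain in (9) is
$$G=\Sigma A'[I;Z]\,V(Z)^{-1}H(Z).$$
Admissible solutions therefore correspond one to one with solutions of

$$ZH(Z)^{-1}V(Z)+B\Sigma A'[I;Z]=0,\qquad H(Z)\succ0. \tag{19}$$

The first equation in (18) recovers $\Phi_t^i$ from $Z$.

*Step 2: Choice of the covariance.* In this step $\Phi_{>t}=\Phi^*_{>t}$, and $Z^*$ is the value of $Z$ for $\Phi_t^{*i}$.

The columns of $[K,\ Y,\ \Phi^i_{>t}]$ are independent. Indeed, in a vanishing linear combination the time-$t$ block eliminates the coefficients of $K$. Multiplication by $(\Phi^i_{>t})'M$ then eliminates those of $\Phi^i_{>t}$, and $Y$ is injective. It follows that $A$ maps
$$\mathcal X_0=\{x:\ (\Phi^i_{>t})'S^{ii}x=0,\ \ S^{ji}x=0\text{ for }j\ne i\}$$
onto $\mathbb R^{m+r}$. Both $PS^{ii}$ and $B$ vanish on $\mathcal X_0$.

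There is a matrix $G^*$ that satisfies (11) together with $\Phi_t^{*i}$. With interdependent values, take $S^{ji}G^*=M^j\Phi_t^{*i}$ for all $j$. With private values, take $G^*=M\Phi_t^{*i}$ and use credibility. Adding columns from $\mathcal X_0$ preserves (18), so we can also arrange that
$$AG^*=[I;Z^*]\,(I+Z^{*\prime}Z^*)^{-1}H(Z^*).$$

Let $\Pi$ be the orthogonal projection onto the range of $B$. By (18), $\Pi Z^*=Z^*$. For a number $\lambda>0$ to be fixed below, choose $C_1$ with
$$BC_1=\lambda\Pi,\qquad AC_1=[0;I].$$
This is possible by solving the first equation and then adding columns from $\mathcal X_0$. Put
$$C_0=G^*H(Z^*)^{-1}(I+Z^{*\prime}Z^*)-C_1Z^*,\qquad C=[C_0,\ C_1].$$
Then $AC=I$.

Let $\Sigma^*$ be $CC'$ plus the orthogonal projection onto $\ker A$. This matrix is positive definite and satisfies $\Sigma^*A'=C$ and $A\Sigma^*A'=I$. At $(\Sigma^*,Z^*)$ the gain (9) equals $G^*$, so $\Phi_t^{*i}$ is a solution.

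Define $f(Z)=ZH(Z)^{-1}(I+Z'Z)$, which does not depend on $\lambda$, and put $Z_\lambda=Z^*+f(Z^*)/\lambda$. Then $BC_0=-\lambda Z_\lambda$. At $\Sigma^*$, the equation in (19) reads

$$f(Z)-f(Z^*)+\lambda\Pi(Z-Z^*)=0. \tag{20}$$

*Step 3: Local uniqueness.* Write $df$ for the derivative of $f$ at $Z^*$. Suppose that $df(X)+\lambda\Pi X=0$. Multiplying by $I-\Pi$ and using $\Pi Z^*=Z^*$, we get
$$(I-\Pi)X\,H(Z^*)^{-1}(I+Z^{*\prime}Z^*)=0.$$
Thus $\Pi X=X$, and so $X=0$ once $\lambda>\|df\|$.

The implicit function theorem now gives a neighborhood $\mathcal O$ of $Z^*$ in which (19) has exactly one solution for all nearby data. That solution is smooth in the data.

*Step 4: Exclusion of all other solutions.* We show that the following holds once $\lambda$ is large enough. Whenever the data converge to $(\Sigma^*,\Phi^*_{>t})$ and $Z_k$ are corresponding solutions of (19), a subsequence of $Z_k$ converges to $Z^*$. This excludes solutions outside $\mathcal O$ for all nearby data, and so completes the proof.

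The $Z_k$ are not assumed to be bounded, so we normalize them. With $V_k$ the value of $V$ at the $k$th solution, put
$$[F_{0k};F_{1k}]=[I;Z_k]\,V_k^{-1/2}.$$
These matrices are bounded because $A\Sigma A'\to I$. Along a subsequence they converge to $[F_0;F_1]$, with $F_0'F_0+F_1'F_1=I$. Moreover,
$$\tilde H:=(KF_0+YF_1)'M(KF_0+YF_1)\succeq0,$$
since it is the limit of $V_k^{-1/2}H_kV_k^{-1/2}$, where $H_k$ is the value of $H$ at the $k$th solution.

Multiply (19) on the right by $V_k^{-1}H_kV_k^{-1/2}$ and pass to the limit. This gives
$$F_1+(BC_0F_0+\lambda\Pi F_1)\tilde H=0.$$
In particular $\Pi F_1=F_1$, and therefore

$$F_1(I+\lambda\tilde H)=\lambda Z_\lambda F_0\tilde H. \tag{21}$$

Condition (R2) says that $H(\tau Z^*)\succ0$ for $\tau\in[0,1]$. By compactness there is $c>0$ such that, for all large $\lambda$ and all $\tau\in[0,1]$,
$$H(\tau Z_\lambda)\succeq c\,(I+\tau^2Z_\lambda'Z_\lambda).$$

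Let $v$ be a unit eigenvector of $\tilde H$, with eigenvalue $h\ge0$. By (21), $F_1v=\tau Z_\lambda F_0v$ with $\tau=\lambda h/(1+\lambda h)\in[0,1)$. Consequently
$$h=(F_0v)'H(\tau Z_\lambda)(F_0v)\ge c\big(\|F_0v\|^2+\|F_1v\|^2\big)=c.$$
Hence $\tilde H\succeq cI$, and (21) gives
$$\|F_1-Z_\lambda F_0\|=\|F_1(\lambda\tilde H)^{-1}\|\le\frac1{c\lambda}.$$

For every unit vector $v$, it follows that
$$1\le\|F_0v\|+\|F_1v\|\le(1+\|Z_\lambda\|)\|F_0v\|+\frac1{c\lambda}.$$
So for large $\lambda$ the matrix $F_0$ has a uniformly bounded inverse. The subsequence $Z_k=F_{1k}F_{0k}^{-1}$ therefore converges to $Z=F_1F_0^{-1}$, and $\|Z-Z^*\|\le c_1/\lambda$. The constant $c_1$ depends neither on $\lambda$ nor on the sequence.

The limit $Z$ has $H(Z)\succ0$, solves (20), and satisfies $\Pi Z=Z$. Thus
$$\lambda\|Z-Z^*\|=\|f(Z)-f(Z^*)\|.$$
The function $f$ is Lipschitz on a fixed ball around $Z^*$. For large $\lambda$, this ball contains $Z$ and the Lipschitz constant is less than $\lambda$. Hence $Z=Z^*$.

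All the lower bounds imposed on $\lambda$ depend only on the target equilibrium and the base game, so $\lambda$ can be fixed in Step 2. ∎
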